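# Noncausal Finite Growth Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A noncausal finite growth model (FGM) predicts each pixel of an image from all of its neighbors and from a hidden path. Baum-Welch reestimation raises its value, but that value is not a probability, and one may ask what is being learned. We show that hidden paths are rewarded even when the source is a Markov field whose conditional distributions the model already knows, and we determine by how much.

Allow each pixel to carry many independent bands. The reward for a hidden bit then lies between $\sigma-1$ and $\chi^*-1$ bits, where $\sigma$ is the index coding sum capacity of the neighborhood graph and $\chi^*$ is its fractional chromatic number. Reestimation amplifies a spurious difference between paths by a factor that lies between the graph's clique number and the Lovász number of its complement. All four bounds are sharp for every graph.

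Raising the observation models to suitable powers removes the reward. The exponents that do so for all Markov fields are those in the stable set polytope. Those that do so for independent pixels are those in the polar of the index coding capacity region.

**Keywords:** *Finite Growth Model (FGM), Baum-Welch Reestimation, Pseudo-likelihood, Markov Random Field, Index Coding, Lovász Number, Fractional Chromatic Number, Hölder Inequality.*

## 1 Introduction

Ristad and Yianilos [19] introduced finite growth models as a common setting for hidden Markov models, stochastic grammars, and transducers. An FGM's value is a sum, over the paths of a directed acyclic graph, of products of parameterized weights. Reestimation increases it whether or not the weights are probabilities. Section 4.5 of [19] applies this to *noncausal* image models, in which every pixel is predicted from its whole neighborhood and there is no scanning order. This paper asks whether a noncausal model of higher value is a better model of the source.

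With a single path it is. The value is then Besag's pseudo-likelihood [5], whose expected logarithm is maximized by the true conditional distributions. An example shows what changes when there are hidden choices.

Let the source be $d$ independent fair $\pm1$ pixels on a grid, each with its four nearest neighbors as context. Tile the grid with dominoes. For each domino $\{i,j\}$ the model chooses a fair hidden sign $s$, and predicts both pixels using

$$q(x_i\mid x_j)=q(x_j\mid x_i)=\frac{e^{s u x_ix_j}}{2\cosh u}.$$

At $u=0$ this is the true model, and every image has value $2^{-d}$. The posterior weight of $s$ is proportional to $e^{2sux_ix_j}$, so reestimation from the source distribution replaces $u$ by $2u$. From any $u\ne0$ it converges to a model that gives *every* image the value $2^{-d/2}$. Pure noise appears to have been compressed by half. The model pays once to announce $x_ix_j$, and is then paid twice for knowing it.

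The FGM framework offers a remedy, because its weights need not be normalized. If each prediction is raised to a power $\lambda$, the primitive maximization problems are unchanged, while the update above becomes $u\mapsto2\lambda u$. The critical exponent here is $1/2$.

We treat an arbitrary neighborhood graph, with an exponent $\lambda_i$ for each pixel. Two quantities are attached to a source. The *reward* is the most that a model can gain over the true one, per bit of hidden choice. The *amplification* is the largest eigenvalue with which reestimation acts on small differences between paths that are all nearly correct. Both are taken over any number of independent bands per pixel. Their extremes over all Markov fields are four classical invariants of the graph, weighted by $\lambda$:

| | minimum (independent pixels) | supremum |
|---|---|---|
| reward | $(\sigma-1)^+$, index coding capacity | $(\chi^*-1)^+$, fractional chromatic number |
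| amplification | $\omega$, clique number | $\bar\vartheta$, Lovász number |

Section 2 gives the definitions, and sections 3 and 4 prove the two rows. We also show that:

1. a Hölder inequality for products of conditional likelihood ratios holds for all Markov fields exactly when $\chi^*\le1$, and for all product measures exactly when $\sigma\le1$ (section 3.3);
2. with no exponents, as in [19], the true model is unstable and suboptimal for every Markov field as soon as the graph has an edge, and the optimum is attained by deterministic predictors (section 5);
3. for images the critical exponent is the packing density of the neighborhood, and above it a linear-size FGM can gain a constant amount per pixel (section 6).

Exponents on pseudo-likelihoods are well established in statistics. They are usually calibrated by asymptotic or moment-matching arguments [17, 21], and exponents summing to one are known to give valid finite-sample tests [16]. The sufficiency of $\chi^*\le1$ combines two known ideas, Besag's coding sets [4] and Janson's use of fractional colorings [12]. To our knowledge its necessity, and the other three entries of the table, are new.

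Index coding is studied in [2, 3, 6]. Its relation to fixed points of local prediction rules is due to Riis [18], and we use the covering by translates found in [2]. Our addition is that *any* violation of the Hölder inequality for independent pixels, however slight, can be converted into a zero-error index code. The passage between such inequalities and information inequalities goes back to Ahlswede and Gács [1]. The instability studied in section 4 is analogous to cluster splitting in deterministic annealing [20].

## 2 Noncausal Models and Their Gain

Let $G$ be an undirected graph on the pixels $1,\ldots,d$, and let $N(i)$ be the set of neighbors of $i$. Each pixel has a finite alphabet of at least two letters, and $\mathcal X$ is the product of these alphabets. Logarithms are base two. Standard facts of information theory are taken from [8].

A *field* is a strictly positive probability function $P$ on $\mathcal X$ under which the law of $X_i$ given all other pixels depends only on $X_{N(i)}$. We write $p_i(x_i\mid x_{N(i)})$ for this law. A field with independent pixels is called *noise*. The *$n$-band field* $P^n$ consists of $n$ independent copies of $P$, with the $n$ letters at position $i$ regarded as one pixel. It is again a field on $G$.

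Fix positive exponents $\lambda=(\lambda_1,\ldots,\lambda_d)$.

**Definition 1** *A noncausal FGM is one whose choice models are probability functions, and in which each source-sink path carries exactly one observation model for each pixel $i$. That model has value $q(x_i\mid x_{N(i)})^{\lambda_i}$ for some conditional probability function $q$.*

With $K$ paths the value therefore has the form

$$F(x)=\sum_{w=1}^K\pi_w\prod_{i=1}^d q_{w,i}(x_i\mid x_{N(i)})^{\lambda_i}, \tag{1}$$

where $\pi$ is a stochastic vector. Every such expression is realized by $K$ parallel paths with untied parameters, which we call a *plain* model. Note that a graph of linear size may have exponentially many paths, as in the domino example.

**Definition 2** *The true model for a field $P$ is $T(x)=\prod_ip_i(x_i\mid x_{N(i)})^{\lambda_i}$, and the gain of $F$ is*

$$\Gamma(F)=E_P\log\frac{F(X)}{T(X)}.$$

*The reward $g(P)$ is the supremum of $\Gamma(F)/\log K$ over all $n\ge1$, all $K\geq2$, and all models $F$ for $P^n$ with at most $K$ paths.*

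Thus $g(P)\ge0$, with equality exactly when the true model is optimal for every number of bands.

We next define the four invariants. A *stable set* is a set of pairwise nonadjacent pixels.

- The clique number $\omega$ is the largest value of $\sum_{i\in C}\lambda_i$ over cliques $C$.
- The fractional chromatic number $\chi^*$ is the least total of weights $y_S\ge0$ on stable sets such that $\sum_{S\ni i}y_S\ge\lambda_i$ for all $i$.
- The Lovász number of the complement, $\bar\vartheta$, is the largest value of $\sum_i\lambda_i\langle c,u_i\rangle^2$ over unit vectors $c,u_1,\ldots,u_d$ such that $u_i\perp u_j$ whenever $i\neq j$ are nonadjacent [13, 14].
- An *index code* is a map $\phi:\prod_i\mathbb Z_{M_i}\to\{1,\ldots,K\}$, with $M_i\ge1$ and $K\ge2$, such that each $m_i$ is determined by $\phi(m)$ and $m_{N(i)}$. The weighted sum capacity $\sigma$ is the supremum of $\sum_i\lambda_i\log M_i/\log K$ over index codes. It is the support function of the index coding capacity region.

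Each invariant is homogeneous of degree one in $\lambda$. It is well known that $\bar\vartheta$ and $\sigma$ both lie between $\omega$ and $\chi^*$.

For a finite-valued variable $W$ jointly distributed with $X$, write

$$a_i(W)=I(X_i;W\mid X_{N(i)}).$$

Our first lemma applies the variational view of reestimation [15].

**Lemma 1** *The largest gain of a model with at most $K$ paths is the maximum, over $W$ taking at most $K$ values, of*

$$\sum_i\lambda_i\,a_i(W)-I(X;W).$$

**proof:** Let $R(w\mid x)$ be any conditional law on paths. Concavity of the logarithm gives

$$\log F(x)\ge\sum_wR(w\mid x)\log\frac{\pi_w\prod_iq_{w,i}(x_i\mid x_{N(i)})^{\lambda_i}}{R(w\mid x)},$$

with equality when $R(w\mid x)$ is the share of path $w$ in $F(x)$. So the maximum of $E\log F$ is the maximum of the expected right side over $R$, $\pi$, and $q$ together.

Fix $R$ and draw $W$ from it. The best $\pi$ is the law of $W$, and the best $q_{w,i}$ is the law of $X_i$ given $X_{N(i)}$ and $W=w$. The expected right side is then

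$$-I(X;W)-\sum_i\lambda_iH(X_i\mid X_{N(i)},W). \tag{2}$$

Subtracting $E\log T=-\sum_i\lambda_iH(X_i\mid X_{N(i)})$ gives the result. $\square$

The model is thus charged once for the information in its path, and is credited separately by every pixel that can use it.

## 3 The Reward for a Hidden Bit

**Theorem 1** *For every graph, all exponents, and every field $P$,*

$$(\sigma-1)^+\le g(P)\le(\chi^*-1)^+.$$

*Every noise attains the lower bound. The upper bound is the supremum of $g(P)$ over binary fields with pairwise interactions. If $\chi^*>1$, some such field admits positive gain with only one band and two paths.*

Section 3.1 proves the statements about $\chi^*$, and section 3.2 those about $\sigma$.

### 3.1 Stable Sets

**Lemma 2** *For every field, every $W$, and every stable set $S$, we have $\sum_{i\in S}a_i(W)\le I(X;W)$.*

**proof:** Order the pixels so that those of $S$ come last. For $i\in S$ the set $B$ of predecessors of $i$ contains $N(i)$. The Markov property gives $H(X_i\mid X_B)=H(X_i\mid X_{N(i)})$, while $H(X_i\mid X_B,W)\le H(X_i\mid X_{N(i)},W)$. Hence $a_i(W)\le I(X_i;W\mid X_B)$, and the chain rule completes the proof. $\square$

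Summing against an optimal fractional coloring gives $\sum_i\lambda_ia_i(W)\le\chi^*I(X;W)$. Since $I(X;W)\le\log K$, lemma 1 yields the upper bound of theorem 1.

To approach it we want one event that surprises every pixel, yet is about as likely as the surprises of a single stable set. The blank image under a strongly repulsive field has this property.

**Lemma 3** *The ratio $\sum_i\lambda_ia_i(W)/H(W)$ comes arbitrarily close to $\chi^*$ for binary fields with pairwise interactions and binary $W$.*

**proof:** By linear programming duality there is $r\ge0$ with $\sum_i\lambda_ir_i=\chi^*$ and $\sum_{i\in S}r_i\le1$ for all stable $S$. For $x\in\{0,1\}^d$ let $e(x)$ count the edges with a 1 at both ends. For $z>1$ put

$$P(x)\propto z^{\,r\cdot x-e(x)}. \tag{3}$$

Since $r_i\le1$, clearing one end of such an edge does not decrease the exponent. Repeating this leads to a stable set, so the exponent never exceeds 1. Hence $u=P(0)$ is at least $2^{-d}/z$.

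Let $W$ indicate the event $X=0$. Then

$$H(W)\le u\log(e/u)\le u(\log z+d+2).$$

The quantity $a_i(W)$ is the average divergence from $p_i$ of the law of $X_i$ given $(W,X_{N(i)})$. The event $W=1$ alone contributes

$$u\log\frac1{p_i(0\mid0)}=u\log(1+z^{r_i})\ge u\,r_i\log z.$$

The ratio is therefore at least $\chi^*\log z/(\log z+d+2)$. Let $z\to\infty$. $\square$

As $I(X;W)\le H(W)$, the last sentence of theorem 1 follows from lemma 1.

To replace entropy by the number of paths, take $n$ bands with their variables $W^n=(W_1,\ldots,W_n)$. Let $W'$ equal $W^n$ when this sequence is $\epsilon$-typical, and one extra symbol otherwise. Then $W'$ takes $K\le2^{n(H(W)+\epsilon)}+1$ values, and $H(W^n\mid W')=o(n)$ by Fano's inequality. Hence $a_i(W')\ge n\,a_i(W)-o(n)$. Letting $n\to\infty$ and then $\epsilon\to0$ in lemma 1 gives

$$g(P)\ge\frac{\sum_i\lambda_ia_i(W)}{H(W)}-1.$$

So the upper bound of theorem 1 is sharp.

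### 3.2 Index Codes

Any field with enough bands can be made to carry any index code.

**Lemma 4** *Given a field $P$ and an index code, there are $K$-path models for $P^n$ with gain at least $\sum_i\lambda_i\log M_i-\log K-o(1)$ as $n\to\infty$.*

**proof:** Fix a letter for each pixel. Let $m_i$ be the number of bands in which pixel $i$ shows its letter, taken modulo $M_i$. Given the neighbors of $i$ in all bands, this count is a sum of $n$ independent indicators whose means lie in a fixed interval $[\eta,1-\eta]$ with $\eta>0$. Its nontrivial Fourier coefficients modulo $M_i$ decay geometrically, uniformly in the context. Hence $H(m_i\mid X_{N(i)})\to\log M_i$.

Take $W=\phi(m)$. Then $m_i$ is a function of $X_i$, and also a function of $(W,X_{N(i)})$. So $a_i(W)\ge H(m_i\mid X_{N(i)})$, and lemma 1 applies. $\square$

This proves the lower bound of theorem 1. The converse says that on noise no model does better than an index code.

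**Lemma 5** *If $P$ is noise, then $\sum_i\lambda_ia_i(W)\le\sigma\,I(X;W)$ for every $W$.*

**proof:** Write $P=\prod_iP_i$. For a probability function $Q$ on $\mathcal X$ put

$$b=D(Q\|P),\qquad b_i=E_Q\log\frac{Q(X_i\mid X_{N(i)})}{P_i(X_i)}.$$

When $Q$ is the law of $X$ given $W$, these average to $I(X;W)$ and $a_i(W)$. It therefore suffices to show $\sum_i\lambda_ib_i\le\sigma b$. By continuity we may take $Q$ rational. Let $n$ run through multiples of its denominator.

Set $M_i=\lceil2^{nb_i}/(2d)\rceil$. For each $i$ and each $m_i\in\mathbb Z_{M_i}$, independently draw a word $c_i(m_i)$ of $n$ independent letters with law $P_i$. Call a tuple $m$ *good* if:

1. the words $c_1(m_1),\ldots,c_d(m_d)$ have joint empirical distribution $Q$; and
2. for no $i$ and $m_i'\ne m_i$ does $c_i(m_i')$, together with the words $c_j(m_j)$ for $j\in N(i)$, have the corresponding marginal of $Q$ as its empirical distribution.

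Fix $m$. By the standard estimate for a type class, the first condition has probability at least $(n+1)^{-|\mathcal X|}2^{-nb}$. Condition on words that satisfy it, and let $y_t$ be the context of $i$ in their $t$th position. Any word $v$ that would violate the second condition at $i$ has probability

$$\prod_tP_i(v_t)=2^{-nb_i}\prod_tQ(v_t\mid y_t).$$

These probabilities total at most $2^{-nb_i}$. Since $M_i-1\le2^{nb_i}/(2d)$, the second condition fails with probability at most $1/2$. So for some choice of words the set $C$ of good tuples has density

$$\delta\ge\tfrac12(n+1)^{-|\mathcal X|}2^{-nb}.$$

Two members of $C$ that agree on $N(i)$ agree at $i$, by the two conditions. The same is true in every translate of $C$.

Let $M=\prod_iM_i$ and $K=\lceil(1+\ln M)/\delta\rceil+1$. A list of $K$ random translates leaves on average $M(1-\delta)^K<1$ tuples uncovered, so some list covers them all. The index of the first translate containing $m$ is an index code. It has $\log M_i\ge nb_i-O(1)$ and $\log K\le nb+O(\log n)$. By the definition of $\sigma$,

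$$n\sum_i\lambda_ib_i-O(1)\le\sigma\,\bigl(nb+O(\log n)\bigr).$$

Divide by $n$ and let $n\to\infty$. $\square$

If $P$ is noise then so is $P^n$. Lemmas 1 and 5 therefore give $g(P)\le(\sigma-1)^+$, which completes the proof of theorem 1.

### 3.3 A Noncausal Hölder Inequality

**Corollary 1** *Consider the inequality*

$$E_P\prod_i\left(\frac{q_i(X_i\mid X_{N(i)})}{p_i(X_i\mid X_{N(i)})}\right)^{\lambda_i}\le1, \tag{4}$$

*required for all conditional probability functions $q_i$. It holds for all fields on $G$ if and only if $\chi^*\le1$. It holds for all noise if and only if $\sigma\le1$.*

**proof:** If Eq. 4 holds for $P$, then $E(F/T)\le1$ for every model, and Jensen's inequality gives $\Gamma(F)\le0$. Suppose it fails, and let $R$ be a product with $ER>1$. The two-path model $(1-t)T+tRT$ has gain $E\log(1-t+tR)$, whose derivative at $t=0$ is positive. So Eq. 4 holds for $P$ exactly when no model has positive gain. Both classes of sources are closed under taking bands, and theorem 1 applies. $\square$

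When Eq. 4 holds, $P(x)F(x)/T(x)$ sums to at most one. An advantage of $F$ over $T$ on any image is then a real saving in code length relative to $P$.

## 4 Reestimation Near the True Model

Theorem 1 concerns the global optimum. We now ask whether reestimation moves away from the truth when started near it.

Let $V_i\subset L^2(P)$ be the space of functions of $(x_i,x_{N(i)})$ that have mean zero given $x_{N(i)}$. The orthogonal projection onto it is

$$\Pi_if=E[f\mid X_i,X_{N(i)}]-E[f\mid X_{N(i)}].$$

Define $\rho(P)$ to be the largest eigenvalue of $\sum_i\lambda_i\Pi_i$.

Consider a plain model with $K\ge2$ paths of positive weight, trained on the distribution $P$ itself. If $\gamma_w(x)$ is the share of path $w$ in $F(x)$, the exact Baum-Welch reestimate is

$$\overline\pi_w=E\gamma_w,\qquad
\overline q_{w,i}=p_i\cdot\frac{E[\gamma_w\mid X_i,X_{N(i)}]}{E[\gamma_w\mid X_{N(i)}]}. \tag{5}$$

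Any parameter set in which all $q_{w,i}=p_i$ is a fixed point.

**Lemma 6** *At such a fixed point the derivative of Eq. 5 is block diagonal. It is the identity on $\pi$ and has spectral radius $\rho(P)$ on the observation parameters.*

**proof:** Write $q_{w,i}=p_i(1+v_{w,i})$ with $v_{w,i}\in V_i$. Put $f_w=\sum_j\lambda_jv_{w,j}$ and $f=\sum_w\pi_wf_w$. To first order in $v$ we have $\gamma_w=\pi_w(1+f_w-f)$, and so

$$\overline\pi_w=\pi_w,\qquad\overline v_{w,i}=\Pi_i(f_w-f).$$

The second map is the tensor product of two operators. One centers over paths and has eigenvalues 0 and 1. The other is $AB$, where $B(v_j)_j=\sum_j\lambda_jv_j$ and $Af=(\Pi_if)_i$. The nonzero eigenvalues of $AB$ are those of $BA=\sum_i\lambda_i\Pi_i$. $\square$

**Theorem 2** *For every graph, all exponents, and every field $P$,*

$$\omega\le\sup_n\rho(P^n)\le\bar\vartheta.$$

*For noise, $\rho(P^n)=\omega$ for all $n$. The supremum of $\rho(P)$ over fields is $\bar\vartheta$.*

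**proof:** *Upper bound.* Let $i\ne j$ be nonadjacent. A member of $V_j$ does not depend on $x_i$, while a member of $V_i$ has mean zero given all pixels other than $i$. Hence $V_i\perp V_j$. For a unit vector $f$, choose unit vectors $u_i\in V_i$ with $\Pi_if$ a multiple of $u_i$. Then

$$\sum_i\lambda_i\|\Pi_if\|^2=\sum_i\lambda_i\langle f,u_i\rangle^2\le\bar\vartheta.$$

This applies to every field, and in particular to $P^n$.

*Lower bound.* Let $C$ be a clique of weight $\omega$. Take the counts $m_i$ of lemma 4 modulo 2, and put $f=\prod_{i\in C}(-1)^{m_i}$. For $i\in C$ this is a function of $(X_i,X_{N(i)})$ whose mean given $X_{N(i)}$ tends uniformly to zero. So $\|\Pi_if\|\to1=\|f\|$.

*Noise.* For independent pixels $L^2(P)$ is the orthogonal sum of nonzero spaces $H_J$, one for each set $J$ of pixels. Here $H_J$ is spanned by products $\prod_{j\in J}f_j(x_j)$ of mean-zero functions. The projection $\Pi_i$ is the identity on $H_J$ if $i\in J\subseteq\{i\}\cup N(i)$, and is zero on it otherwise. For fixed $J$ the pixels satisfying this condition form a clique. So no eigenvalue exceeds $\omega$, and $J=C$ attains it.

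*Sharpness of the upper bound.* For vectors $u_i$ with Gram matrix $U$, the maximum of $\sum_i\lambda_i\langle c,u_i\rangle^2$ over unit $c$ is the top eigenvalue $\tau(U)$ of the matrix $(\sqrt{\lambda_i\lambda_j}\,U_{ij})$. Mix an optimal Gram matrix with a small multiple of the identity. This gives a positive definite $U$ with unit diagonal, zeros at nonadjacent pairs, and $\tau(U)$ as near $\bar\vartheta$ as we wish.

Under the normal density proportional to $\exp(-x^tUx/2)$, the residuals $\xi_i=(Ux)_i$ have covariance $U$. Each depends only on $(x_i,x_{N(i)})$ and is standard normal given the other pixels.

To obtain finite alphabets, restrict this density to the points whose coordinates lie in $\{j/m:|j|\le m^2\}$, and normalize. The result $P_m$ is a field on $G$. Its moments are ratios of Riemann sums and converge to the normal moments. For the same reason $\mu_i=E_{P_m}[\xi_i\mid X_{N(i)}]$ tends to zero uniformly on bounded sets of contexts. The laws $P_m$ are tight and $E\mu_i^4\le E\xi_i^4$ is bounded, so $E\mu_i^2\to0$.

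The vectors $\xi_i-\mu_i\in V_i$, scaled to unit length, therefore have Gram matrices $U_m\to U$. Since $\Pi_i$ dominates the projection onto any one vector of $V_i$, we have $\rho(P_m)\ge\tau(U_m)\to\tau(U)$. $\square$

The number $\bar\vartheta$ can be approximated to any accuracy in polynomial time, whereas computing $\chi^*$ is NP-hard [10]. So it is easy to find the exponents at which the truth is always linearly stable, and hard to find those at which it is always optimal.

## 5 Models Without Exponents

We now set every $\lambda_i=1$, as in [19], and describe the top of the climb. Let $L(P)$ be the infimum of $-E\log F$ over all noncausal FGMs. Write $h_i=H(X_i\mid X_{N(i)})$, so that the true model scores $\sum_ih_i$. Let $\alpha(h)$ be the largest sum of the $h_i$ over a stable set.

Call a subset of $\mathcal X$ *recoverable* if, for every $i$, any two of its members that agree on $N(i)$ agree at $i$. These are the stable sets of the *confusion graph* of index coding [2, 3]. The Körner entropy of that graph under $P$ is the minimum of $-E\log v(X)$ over convex combinations $v$ of their indicators [9].

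**Theorem 3** *Let all exponents be 1, and let $P$ be any field.*

1. *If $G$ has an edge, then $\rho(P)>1$ and some two-path model has positive gain.*
2. *$L(P)$ is the Körner entropy of the confusion graph, and is attained with deterministic observation models.*
3. *$L(P)\ge\alpha(h)$. If $G$ is perfect, then $L(P^n)/n\to\alpha(h)$.*

**proof:** For the first part take an edge $\{i,j\}$ and fix values $x^*$ for all other pixels. Choose nonzero functions $s_i,s_j$, each summing to zero over its alphabet, and set

$$\psi(x_i,x_j)=\frac{s_i(x_i)\,s_j(x_j)}{P(x_i,x_j,x^*)}.$$

Let $v_i$ equal $\psi$ when $x$ agrees with $x^*$ on $N(i)\setminus\{j\}$, and zero otherwise. Define $v_j$ symmetrically. Since $p_i(x_i\mid x_j,x^*)/P(x_i,x_j,x^*)$ does not depend on $x_i$, we have $v_i\in V_i$, and likewise $v_j\in V_j$. The product $v_iv_j$ is nonnegative and not identically zero. So the cosine $c$ between the two vectors is positive, and

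$$\rho(P)\ge\|\Pi_i+\Pi_j\|\ge1+c.$$

Now let $f$ be a unit eigenfunction for $\rho(P)$. It lies in the sum of the $V_i$ and so has mean zero. Let $W=\pm1$ with probability $(1\pm\epsilon f(X))/2$. For any set $J$ of pixels,

$$I(X_J;W)=\frac{\epsilon^2}{2\ln2}\,\|E[f\mid X_J]\|^2+O(\epsilon^4).$$

The expression in lemma 1 is therefore $\epsilon^2(\rho(P)-1)/(2\ln2)+O(\epsilon^4)$, which is positive for small $\epsilon$.

For the second part, each conditional probability function is a convex combination of deterministic ones, and each product in Eq. 1 is linear in every factor. A product of deterministic factors is the indicator of a recoverable set. So every $F$ is a convex combination of such indicators. Conversely, a recoverable set defines a prediction for each pixel in each context that occurs in it. Extending these predictions arbitrarily gives a deterministic product at least as large as its indicator.

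For the third part, Eq. 2 gives

$$L(P)=\inf_W\Bigl[I(X;W)+\sum_iH(X_i\mid X_{N(i)},W)\Bigr].$$

Since $a_i(W)+H(X_i\mid X_{N(i)},W)=h_i$, lemma 2 shows that the bracket is at least $\alpha(h)$. In the same way $L(P^n)\ge n\alpha(h)$.

If $G$ is perfect, its stable set polytope is defined by nonnegativity and the clique inequalities [7]. By duality there are weights $y_C\ge0$ on cliques with total $\alpha(h)$ and $\sum_{C\ni i}y_C\ge h_i$ for all $i$. Give each $n$-band pixel $i$ a label, computed from that pixel alone, consisting of one string of $\lceil n(y_C+\epsilon)\rceil$ bits for each clique $C\ni i$. The label's rate exceeds $h_i$. By the Slepian-Wolf theorem it can be chosen so that the label and the neighbors determine the pixel with error probability tending to zero.

Let $W$ list, for each clique, the exclusive-or of its members' strings. Then $W$ and the neighbors of $i$ determine the label of $i$. By Fano's inequality each conditional entropy in the bracket is $o(n)$, while $H(W)\le n\alpha(h)+O(\epsilon n)+O(1)$. Let $\epsilon\to0$. $\square$

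On a perfect graph, then, the best many-band model is charged only for the pixels of one of Besag's coding sets.

## 6 Particular Neighborhoods

If $G$ is perfect, the polytope description just quoted gives $\omega=\chi^*$ for all exponents. The four invariants then coincide, so the reward and the many-band amplification are *the same for every field*. In this section we consider images, two graphs for which the invariants differ, and the prediction of blocks.

### 6.1 Images

Let $N\subset\mathbb Z^2\setminus\{0\}$ be finite and symmetric. Join two pixels of a $k\times k$ image when their difference lies in $N$. Let $\alpha_k$ be the size of a largest stable set. By subadditivity $\alpha_k/k^2$ converges to a *packing density* $\Delta$. All pixels are given the same exponent $\lambda$.

The event used in lemma 3 is exponentially rare in a large image. The next result shows that the threshold does not depend on this rarity.

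**Theorem 4** *If $\lambda\le\Delta$, no model has positive gain for any field of any size. If $\lambda>\Delta$, there is a translation-invariant binary interaction for which single-band models with $O(k^2)$ edges have gain at least $ck^2$ for all large $k$, where $c>0$.*

**proof:** Take a largest stable set in an $m\times m$ square. Place the square uniformly at random among its $(m+k-1)^2$ positions that meet the image. Every pixel is covered by the stable set with probability $\alpha_m/(m+k-1)^2$. Letting $m\to\infty$ gives $\chi^*\le\lambda/\Delta$, and theorem 1 proves the first claim.

For the second, let $r$ bound the coordinates of the members of $N$. Fix $m>2r$ with $\lambda(m-2r)^2>\alpha_m$. Use the field of Eq. 3 with every $r_i=1$. For an $m\times m$ square $B$ put

$$R_B(x)=\prod_{i\in B}\left(\frac{\mathbf 1[x_i=0]}{p_i(x_i\mid x_{N(i)})}\right)^{\lambda}.$$

Whatever lies outside $B$, no filling of $B$ has more than $z^{\alpha_m}$ times the weight of the blank one. So $B$ is blank with probability at least $2^{-m^2}z^{-\alpha_m}$. When it is, its interior pixels give $R_B\ge z^{\lambda(m-2r)^2}$. Fix $z$ so large that $ER_B\ge2$. Also $R_B\le Z=(1+z)^{\lambda m^2}$ everywhere. Neither bound depends on $k$ or on the position of $B$.

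The model visits $\lfloor k/m\rfloor^2$ disjoint squares in turn. In each it predicts all zeros with probability $t=1/(2Z^2)$, and otherwise uses the true conditionals. Leftover pixels use the true conditionals. Then $F/T=\prod_B(1-t+tR_B)$. From $\ln(1+y)\ge y-y^2$ for $y\ge-1/2$, each factor has expected natural logarithm at least $t-t^2Z^2=t/2$. $\square$

The critical exponent is $1/2$ for four neighbors, $1/4$ for eight, and $1/(r+1)^2$ for a square window of side $2r+1$. In each case the graph has a clique and a coloring of the same size, so the threshold is common to all fields with enough bands.

### 6.2 Imperfect Graphs

Here the invariants are computed with unit weights. Their reciprocals are the critical values of a common exponent.

The pentagon has $\omega=2$, $\bar\vartheta=\sqrt5$ [14], and $\chi^*=5/2$. It has $\sigma=2$ by a known entropy argument [6, 18], which we recall. For independent pixels the function $f(J)=I(X_J;W)$ is nonnegative, increasing, and supermodular. Numbering the pixels around the cycle,

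$$\begin{aligned}
a_5&\le f(12345)-f(1234),\\
a_1+a_4&\le f(12345)-f(235),\\
a_2+a_3&\le f(123)+f(234)\le f(1234)+f(235).
\end{aligned}$$

The sum is at most $2I(X;W)$. Taking $W$ to be an index code of uniform messages gives $\sigma\le2$. So the critical exponent is $1/2$ for noise, $1/\sqrt5$ for linear stability over all fields, and $2/5$ for optimality over all fields. In particular, Eq. 4 holds for noise beyond the range given by fractional coloring.

The middle two invariants can also occur in the other order. The intersection graph of the 27 lines on a cubic surface has $\bar\vartheta=3$, and its adjacency matrix $A$ is such that $I-A$ has rank 7 [11]. The map $m\mapsto(I-A)m \bmod 2$ is an index code, so $\sigma\ge27/7$. For $7/27<\lambda<1/3$ the true model is therefore linearly stable for every field, and yet is suboptimal for every field with enough bands.

### 6.3 Groupings

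An FGM may predict several pixels at once. Let the image be covered by a family of connected, possibly overlapping blocks $B$. Each path predicts every block from its outer boundary $\partial B$, with exponent $\lambda_B$. The true model, gain, and reward are defined as before. Two blocks *conflict* if they overlap or are joined by an edge.

**Corollary 2** *The supremum of the reward over all fields is $(\chi^*-1)^+$, where $\chi^*$ is now the weighted fractional chromatic number of the conflict graph.*

**proof:** Lemma 1 holds unchanged with $a_B(W)=I(X_B;W\mid X_{\partial B})$. By the Hammersley-Clifford theorem [4], a block of a positive field is independent of the remaining pixels given its boundary. So lemma 2 holds for any family of blocks without conflicts.

For lemma 3 take an optimal dual solution $(r_B)$. Let each pixel show either 0 or the name of a block containing it. Call an edge *violated* if one end shows a block $B$ while the other end either lies in $B$ and does not show $B$, or lies outside $B$ and does not show 0. Since blocks are connected, an image without violations displays a family of whole blocks without conflicts.

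Let $e(x)$ count the violations, and put

$$P(x)\propto z^{\,\sum_{i:\,x_i\ne0}r_{x_i}/|x_i|\;-\;d\,e(x)}.$$

The exponent is at most 1, so $P(0)\ge1/(|\mathcal X|z)$. Given a blank boundary, block $B$ is blank with probability at most $z^{-r_B}$. The rest of section 3.1 now applies. $\square$

For example, if all $b\times b$ blocks of a large eight-neighbor image are predicted, the critical exponent is $1/(b+1)^2$.

### 6.4 Other Questions

Our results concern training on the source distribution itself. They say when a noncausal model invents hidden structure for a source that needs none. They do not say that suitable exponents recover the components of a genuine mixture of fields, and we leave that problem open.

Theorem 1 also identifies the reward for noise with a capacity for which no general formula is known. On an imperfect graph it would be interesting to learn how $g(P)$ rises from $(\sigma-1)^+$ toward $(\chi^*-1)^+$ as the interaction between pixels grows.
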